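\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bq}{\boldsymbol q}
\allowdisplaybreaks

\title{An Exact Worst-Case Test for the Quick Response Paradox\\ under Shared Raw Material}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quick response can increase total waste, because a firm that can produce late buys more raw material. This paradox has been analyzed for a single product. In practice one fabric serves several styles, and pooling can offset the extra purchases. We determine exactly when it is guaranteed to do so. Consider a profit-maximizing firm with any number of styles, any costs, and independent, identically distributed demands. We prove that quick response avoids an increase in waste for \emph{every} log-concave demand distribution if and only if it does so for the exponential distribution. When this test fails, the exponential distribution gives the exact worst-case factor by which waste increases. The same factor is sharp for the waste-to-consumption ratio. These results rest on a comparison theorem for non-identical styles, which shows that the largest excess waste over all levels of quick response capacity increases with the skewness of demand. Under a published apparel calibration with no expediting premium, the paradox can occur when at most four styles share a fabric, and cannot occur when five or more do.
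\end{abstract}

\section{Introduction}

Quick response is often recommended as a remedy for overproduction. A firm makes a small first batch, keeps some raw material in reserve, and converts the reserve once it knows what sells. \citet{long2023} showed that the remedy can backfire. The option to produce late makes raw material more valuable, so the firm buys more of it, and the unused fabric can outweigh the garments saved. \citet{papa2025} responded by constraining the waste-to-consumption (WTC) ratio within a distributionally robust model. Their constrained system can earn more and waste less than a system without quick response.

A manager or regulator would also like to know whether such a constraint is needed at all. When does a firm that only maximizes profit waste less by adopting quick response? Two obstacles stand in the way of an answer.

The first is that the base model of both papers has one product, so the reserve has only one use. In apparel, the same fabric is typically cut into several styles, and material that one style does not need can serve another. Quick response then raises the desired service level and also pools the risks of different styles. The two effects compete. With one product the optimal decisions are quantiles of demand at levels fixed by the costs. With several products they solve coupled equations whose quantile levels depend on the entire demand distribution.

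The second obstacle is that this distribution is rarely known to whoever must evaluate the system, and the verdict depends on it. With the costs used by \citet{papa2025} and no expediting premium, quick response for two styles lowers waste by $11\%$ under uniform demand and raises it by $41\%$ under exponential demand. A useful answer must therefore hold over a nonparametric class of distributions. This worst-case problem is not amenable to the usual duality arguments. The class is not convex, and the firm reoptimizes whenever the distribution changes.

This paper solves the problem. Its contributions are the following.
\begin{itemize}
\item \emph{An exact test.} Suppose that $n$ styles have independent demands with a common log-concave density or, more generally, a common bi-log-concave distribution. Let $R_n$ be the ratio of waste with quick response to waste without it under exponential demand. This number depends only on $n$ and the cost parameters. We prove that the ratio is at most $\max\{1,R_n\}$ for every distribution in the class (Theorem~\ref{thm:test}). The paradox is therefore impossible if and only if $R_n\le1$. The result holds for every expediting premium, and it allows an unsold garment to count more heavily than unused fabric.
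\item \emph{A comparison theorem.} For independent demands that need not be identically distributed, the largest excess waste over all levels of quick response capacity is monotone in skewness (Theorem~\ref{thm:compare}). Here we assume only log-concave distribution functions, so lognormal demand is covered.
\item \emph{Implications for the WTC constraint.} The factor $\max\{1,R_n\}$ also bounds the change in the WTC ratio, and it is sharp when $R_n\ge1$ (Theorem~\ref{thm:wtc}). The test thus identifies exactly the cost structures under which no constraint is ever needed to match the WTC ratio of the traditional system.
\end{itemize}

\subsection{Literature Review}

The profit value of quick response has been studied since \citet{fisher1996}. The closest work on its environmental effect is that of \citet{long2023} and \citet{papa2025}, whose production setting is our case $n=1$. \citet{alptekinoglu2022} study a related question for mass customization. To our knowledge, no earlier work gives a necessary and sufficient condition for the absence of the paradox with several products over a nonparametric class of distributions.

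Our model is a newsvendor network with dedicated and flexible resources \citep{fine1990,vanmieghem1998,vanmieghem2002}. The cost benefit of pooling goes back to \citet{eppen1979}. \citet{gerchak1992} observed that pooling need not reduce inventory, and \citet{yang2009} related this anomaly to right skewness. The roles of dependence and heavy tails are examined by \citet{aydin2012} and \citet{bimpikis2016}. These pooling studies compare separate stocks with a fully pooled stock at a common critical fractile. In our problem the fractile changes, the firm chooses how much to pool, and the criterion is waste.

On the technical side, we use ideas from the theory of stochastic orders \citep{shaked2007}, including the skewness order of \citet{vanzwet1964} and the single-crossing argument of \citet{karlin1963}. Comparison with the exponential distribution is a classical method in reliability theory \citep{barlow1963}. Expected leftovers at a fixed quantile level define the location-independent risk order of \citet{jewitt1989}. \citet{hu2006} showed that this order is preserved by adding an independent variable with a log-concave distribution function. Their result supplies the main step when the expediting premium is zero. With a positive premium it is not enough, because the first-stage quantile levels move with the distribution. Controlling that response is the main new part of our proof.

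\subsection{Paper Structure and Notations}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:worst} states the comparison theorem and the exact test, and Section~\ref{sec:wtc} treats the WTC ratio. Section~\ref{sec:numerics} evaluates the test, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\noindent\textbf{Notations}: We write $z^+=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. Vectors are in boldface and are compared componentwise. A distribution function $F$ has quantile function $Q$, and $Q(0)$ is the left endpoint of its support. The symbols $N_k$, $B_l$ and $\Gamma_l$ denote independent Poisson$(k)$, binomial$(l,\rho)$ and unit-scale gamma$(l)$ variables, where $\rho$ is given by the context.

\section{Production Planning with Shared Raw Material}\label{sec:model}

A firm sells $n$ styles at price $p$. Each unit requires one unit of a common raw material, which costs $c_m>0$. Production costs $c>0$ per unit before demand is observed and $c+\delta$ afterwards, where $\delta\ge0$ and $p>c+\delta+c_m$. Define
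\[
\alpha=1-\frac{c+c_m}{p},\qquad \beta=1-\frac{c_m}{p-c-\delta},\qquad \theta=\frac{p-c-\delta}{p}.
\]
All three lie in $(0,1)$, and $\alpha-\theta\beta=\delta/p\ge0$.

The demands $D_1,\dots,D_n$ are independent, with distribution functions $\bF=(F_1,\dots,F_n)$. We use two classes. The class $\cD$ consists of the continuous distribution functions $F$ of nonnegative variables with finite mean such that $\log F$ is concave. The subclass $\cB$ consists of those for which $\log(1-F)$ is also concave. Members of $\cB$ are called \emph{bi-log-concave} \citep{dumbgen2017}. Every log-concave density on $[0,\infty)$ gives a member of $\cB$. Examples are the uniform and truncated normal laws, and the gamma, Weibull and beta laws with shape parameters at least one. The class $\cD$ also contains the lognormal laws \citep{bagnoli2005}.

In the first stage, the firm produces $q_i$ units of style $i$ and keeps a reserve of $k$ units of material. Its total purchase is $x=\sum_iq_i+k$. In the second stage, it uses the reserve to serve the \emph{overflow} $O=\sum_i(D_i-q_i)^+$. The profit is
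\[
\Pi=p\sum_i\min\{D_i,q_i\}+(p-c-\delta)\min\{O,k\}-(c+c_m)\sum_iq_i-c_mk .
\]
Given a quick response capacity $\kappa\in[0,\infty]$, the firm solves
\begin{equation}\label{eq:firm}
\max\big\{\EE[\Pi]:\ q_i\ge Q_i(0)\ \ \forall i\in[n],\ \ 0\le k\le\kappa\big\}.
\end{equation}
The bound $q_i\ge Q_i(0)$ says that units certain to sell are made early, and it only breaks ties. The \emph{traditional system} has $\kappa=0$ and produces $q_i^0=Q_i(\alpha)$. The \emph{quick response system} has $\kappa=\infty$. The firm knows $\bF$, whereas our guarantees are for an observer who knows only its class.

The expected waste of a plan is
\[
\omega\sum_i\EE[(q_i-D_i)^+]+\EE[(k-O)^+].
\]
The fixed weight $\omega\ge1$ is the impact of an unsold garment relative to a unit of unused material. The choice $\omega=1$ gives total deadstock. Let $W_\kappa(\bF)$ be the waste of the optimal plan, and write
\[
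W=W_\infty,\qquad W^0=W_0,\qquad \Delta_\kappa=W_\kappa-W^0,\qquad \Delta=\Delta_\infty .
\]
We say that \emph{the paradox occurs} if $\Delta(\bF)>0$.

To compare distributions, we write $D_i=Q_i(U_i)$ with independent uniform variables $U_i$. We describe a plan by $(\bu,k)$, where $q_i=Q_i(u_i)$, and set
\[
G=\PP(O\le k),\qquad M_i=\PP(U_i>u_i,\ O\le k),\qquad L=\EE[(k-O)^+].
\]

\begin{proposition}\label{prop:opt}
For $\bF\in\cD^n$, problem \eqref{eq:firm} has a unique solution. If $\alpha^n\ge\beta$, it is the traditional plan. If $\alpha^n<\beta$, it is the unique $(\bu,k)\in[0,\alpha]^n\times[0,\kappa]$ such that
\begin{equation}\label{eq:kkt}
u_i+\theta M_i=\alpha\quad\forall i\in[n],\qquad G\le\beta,\qquad G=\beta\ \text{ if }k<\kappa .
\end{equation}
\end{proposition}

Thus quick response is used, and strictly raises profit, exactly when $\alpha^n<\beta$. The next result shows that sharing material does not by itself remove the paradox.

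\begin{proposition}\label{prop:always}
If $\alpha^n<\beta$ and $n\omega\theta<1$, then the paradox occurs for every $\bF\in\cD^n$.
\end{proposition}

For $n=\omega=1$ the second condition always holds, and we recover the single-product paradox.

\section{Worst-Case Analysis of Waste}\label{sec:worst}

\subsection{A Comparison Theorem for Non-Identical Styles}

For $F,\hat F\in\cD$, write $F\preceq\hat F$ if
\[
\hat Q-Q\ \text{ is nonincreasing on }[0,\alpha]\ \text{ and nondecreasing on }[\alpha,1).
\]
In words, $\hat F$ is more compressed below the traditional order quantity and more stretched above it. Suppose that $\hat F$ is more skewed than $F$ in the sense of \citet{vanzwet1964}, meaning that $\hat Q=\phi\circ Q$ with $\phi$ convex. Dividing $\hat Q$ by a subgradient of $\phi$ at $Q(\alpha)$ then gives a distribution that dominates $F$ in the order $\preceq$.

Let $\overline\Delta(\bF)=\sup_{\kappa\in[0,\infty]}\Delta_\kappa(\bF)$ be the largest excess waste over all capacities. It is at least $\Delta(\bF)^+$, and it vanishes exactly when no amount of quick response capacity increases waste.

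\begin{theorem}\label{thm:compare}
Let $\bF,\hat\bF\in\cD^n$ satisfy $F_i\preceq\hat F_i$ for all $i\in[n]$. Then
\[
\overline\Delta(\bF)\le\overline\Delta(\hat\bF).
\]
If $\delta=0$, then also $\Delta(\bF)\le\Delta(\hat\bF)^+$.
\end{theorem}

For example, lognormal laws become more skewed as their shape parameter grows. If $\overline\Delta=0$ for identical lognormal styles with one shape parameter, then the same holds for every smaller one.

Each $F\in\cB$ is differentiable at $Q(\alpha)$, since the two concavity conditions order its one-sided derivatives in opposite ways. Define its \emph{scale} as the reciprocal hazard rate
\[
b(F)=\frac{1-\alpha}{F'(Q(\alpha))}.
\]
The function $\phi=-\log(1-F)$ is convex and has slope $1/b(F)$ at $Q(\alpha)$. Hence $F\preceq E_{b(F)}$, where $E_b$ is the exponential distribution with mean $b$. Since $b(E_b)=b$, we obtain the following.

\begin{corollary}\label{cor:hetero}
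Among all $\bF\in\cB^n$ with given scales $b(F_i)=b_i$, the quantity $\overline\Delta(\bF)$ is maximized by $(E_{b_1},\dots,E_{b_n})$. If $\delta=0$, the same is true of $\Delta(\bF)^+$.
\end{corollary}

One number per style therefore determines the worst case.

\subsection{The Exact Test for Identical Styles}

Now let all styles have the same distribution $F$, and write $F$ for $(F,\dots,F)$. Define
\[
R_n=\frac{W(E_1)}{W^0(E_1)}.
\]
If $\alpha^n\ge\beta$, then $R_n=1$. Otherwise, put $\rho=1-u$, where $u$ is the common first-stage quantile level. By memorylessness, the overflow is a sum of $B_n$ unit exponentials, so \eqref{eq:kkt} becomes
\begin{equation}\label{eq:system}
\PP(N_k\ge B_n)=\beta,\qquad \rho\,\big(1-\theta\,\PP(N_k>B_{n-1})\big)=1-\alpha .
\end{equation}
This system has a unique solution with $1-\alpha\le\rho\le1$ and $k\ge0$. With $J(v)=-\log(1-v)-v$,
\begin{equation}\label{eq:Rn}
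R_n=\frac{n\omega J(1-\rho)+\EE[(N_k-B_n)^+]}{n\omega J(\alpha)} .
\end{equation}
Our main result shows that this one number settles the question for the whole class.

\begin{theorem}\label{thm:test}
For all admissible costs, all $n\ge1$, all $\omega\ge1$ and all $F\in\cB$,
\[
\Delta(F)\le b(F)\,\Delta(E_1)^+\qquad\text{and}\qquad \frac{W(F)}{W^0(F)}\le\max\{1,R_n\}.
\]
Consequently:
\begin{enumerate}
\item If $R_n\le1$, the paradox occurs for no $F\in\cB$.
\item If $R_n>1$, then $\max_{F\in\cB}W(F)/W^0(F)=R_n$, and exponential demand attains the maximum.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:compare} alone would leave open the possibility that exponential demand shows the paradox at an intermediate capacity but not at full capacity. We exclude this by proving that its excess waste, once positive, never decreases as capacity grows (Lemma~\ref{lem:persist}).

The next result shows that enough sharing always passes the test, and that the condition on $1-F$ cannot be dropped.

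\begin{proposition}\label{prop:limits}
Fix the costs and $\omega$.
\begin{enumerate}
\item We have $\lim_{n\to\infty}R_n=J\big(\delta/(c+c_m+\delta)\big)/J(\alpha)<1$.
\item For every $n$ with $\alpha^n<\beta$, we have $\sup_{F\in\cD}W(F)/W^0(F)=\infty$.
\end{enumerate}
\end{proposition}

Some restriction on dependence is needed as well. If $D_1=\dots=D_n$, the system behaves like a single product, however large $n$ is.

\section{Implications for the Waste-to-Consumption Ratio}\label{sec:wtc}

We continue with identical styles. Let $S$ and $S^0$ be the expected sales of the quick response and traditional systems. Their WTC ratios are $\tau=W/S$ and $\tau^0=W^0/S^0$. With several styles, quick response can reduce sales, so a bound on waste does not immediately bound this ratio. Nevertheless, the same test applies.

\begin{theorem}\label{thm:wtc}
For every $F\in\cB$, we have $\tau(F)\le\max\{1,R_n\}\,\tau^0(F)$. If $R_n\ge1$, then
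\[
\sup_{F\in\cB}\frac{\tau(F)}{\tau^0(F)}=R_n .
\]
\end{theorem}

For identical styles with demand in $\cB$, we obtain three regimes.
\begin{enumerate}
\item \emph{No adoption.} If $\alpha^n\ge\beta$, the firm keeps no reserve and nothing changes.
\item \emph{Aligned incentives.} If $\alpha^n<\beta$ and $R_n\le1$, quick response strictly raises profit and raises neither waste nor the WTC ratio. Any cap on either measure that the traditional system meets is also met by the unconstrained quick response system.
\item \emph{A role for constraints.} If $R_n>1$, both measures rise for some log-concave demand, and $R_n$ is the exact worst-case factor. A control such as the WTC constraint of \citet{papa2025} is then needed to guarantee no increase.
\end{enumerate}

\section{Numerical Results}\label{sec:numerics}

We use the apparel calibration of \citet{papa2025}, namely $p=0.6$, $c=0.1$ and $c_m=0.15$, with $\omega=1$. Table~\ref{tab:R} gives rounded evaluations of \eqref{eq:system}--\eqref{eq:Rn}.

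\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $n=5$\\
\midrule
$\delta=0$ & 1.73 & 1.41 & 1.22 & 1.08 & 0.99\\
$\delta=0.1$ & 1.22 & 1.22 & 1.10 & 1.01 & 0.94\\
\bottomrule
\end{tabular}
\caption{The test value $R_n$. An entry above one is the worst-case waste ratio over $\cB$. An entry below one rules out the paradox throughout $\cB$.}
\label{tab:R}
\end{table}

For $\delta=0$ we can treat all $n$ at once.

\begin{proposition}\label{prop:five}
Under this calibration with $\delta=0$, the paradox occurs for some $F\in\cB$ if and only if $n\le4$.
\end{proposition}

A uniform benchmark would give a misleading recommendation here. Its waste ratio at $\delta=0$ is $1.44$ for one style and $0.89$ for two, which suggests that two styles per fabric suffice. A guarantee for all log-concave demand requires five.

\section{Conclusion}\label{sec:conclusion}

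For independent and identically distributed bi-log-concave demands, one calculation with the exponential distribution decides whether quick response can increase waste, and by how much. Designing more styles around a common fabric can therefore take the place of an explicit waste constraint, and the test says when it does.

Two questions remain open. For non-identical styles with $\delta>0$, our bound requires a search over the capacity $\kappa$, and we have not proved that checking $\kappa=\infty$ suffices. We also do not know the corresponding test for partially correlated demands.

\begin{thebibliography}{99}
\small
\bibitem[Alptekino\u{g}lu and \"Orsdemir(2022)]{alptekinoglu2022}
A.~Alptekino\u{g}lu and A.~\"Orsdemir. Is adopting mass customization a path to environmentally sustainable fashion? \emph{Manufacturing \& Service Operations Management}, 24(6):2982--3000, 2022.

\bibitem[Ayd{\i}n et~al.(2012)]{aydin2012}
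B.~Ayd{\i}n, K.~Guler, and E.~Kay{\i}\c{s}. A copula approach to inventory pooling problems with newsvendor products. In \emph{Handbook of Newsvendor Problems}, pages 81--101. Springer, 2012.

\bibitem[Bagnoli and Bergstrom(2005)]{bagnoli2005}
M.~Bagnoli and T.~Bergstrom. Log-concave probability and its applications. \emph{Economic Theory}, 26(2):445--469, 2005.

\bibitem[Barlow et~al.(1963)]{barlow1963}
R.~E. Barlow, A.~W. Marshall, and F.~Proschan. Properties of probability distributions with monotone hazard rate. \emph{Annals of Mathematical Statistics}, 34(2):375--389, 1963.

\bibitem[Bimpikis and Markakis(2016)]{bimpikis2016}
K.~Bimpikis and M.~G. Markakis. Inventory pooling under heavy-tailed demand. \emph{Management Science}, 62(6):1800--1813, 2016.

\bibitem[D\"umbgen et~al.(2017)]{dumbgen2017}
L.~D\"umbgen, P.~Kolesnyk, and R.~A. Wilke. Bi-log-concave distribution functions. \emph{Journal of Statistical Planning and Inference}, 184:1--17, 2017.

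\bibitem[Eppen(1979)]{eppen1979}
G.~D. Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. \emph{Management Science}, 25(5):498--501, 1979.

\bibitem[Fine and Freund(1990)]{fine1990}
C.~H. Fine and R.~M. Freund. Optimal investment in product-flexible manufacturing capacity. \emph{Management Science}, 36(4):449--466, 1990.

\bibitem[Fisher and Raman(1996)]{fisher1996}
M.~Fisher and A.~Raman. Reducing the cost of demand uncertainty through accurate response to early sales. \emph{Operations Research}, 44(1):87--99, 1996.

\bibitem[Gerchak and Mossman(1992)]{gerchak1992}
Y.~Gerchak and D.~Mossman. On the effect of demand randomness on inventories and costs. \emph{Operations Research}, 40(4):804--807, 1992.

\bibitem[Hardy et~al.(1952)]{hardy1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

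\bibitem[Hu et~al.(2006)]{hu2006}
T.~Hu, J.~Chen, and J.~Yao. Preservation of the location independent risk order under convolution. \emph{Insurance: Mathematics and Economics}, 38(2):406--412, 2006.

\bibitem[Jewitt(1989)]{jewitt1989}
I.~Jewitt. Choosing between risky prospects: The characterization of comparative statics results, and location independent risk. \emph{Management Science}, 35(1):60--70, 1989.

\bibitem[Karlin and Novikoff(1963)]{karlin1963}
S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13(4):1251--1279, 1963.

\bibitem[Long and Gui(2024)]{long2023}
X.~Long and L.~Gui. Waste not want not? The environmental implications of quick response and upcycling. \emph{Manufacturing \& Service Operations Management}, 26(2):612--631, 2024.

\bibitem[Papavassilopoulos et~al.(2025)]{papa2025}
P.~P. Papavassilopoulos, G.~A. Hanasusanto, and Y.~Wang. A distributionally robust optimization approach to quick response models under demand uncertainty. arXiv:2508.00541, 2025.

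\bibitem[Shaked and Shanthikumar(2007)]{shaked2007}
M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem[Tarski(1955)]{tarski1955}
A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

\bibitem[Van Mieghem(1998)]{vanmieghem1998}
J.~A. Van Mieghem. Investment strategies for flexible resources. \emph{Management Science}, 44(8):1071--1078, 1998.

\bibitem[Van Mieghem and Rudi(2002)]{vanmieghem2002}
J.~A. Van Mieghem and N.~Rudi. Newsvendor networks: Inventory management and capacity investment with discretionary activities. \emph{Manufacturing \& Service Operations Management}, 4(4):313--335, 2002.

\bibitem[van Zwet(1964)]{vanzwet1964}
W.~R. van Zwet. \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam, 1964.

\bibitem[Yang and Schrage(2009)]{yang2009}
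H.~Yang and L.~Schrage. Conditions that cause risk pooling to increase inventory. \emph{European Journal of Operational Research}, 192(3):837--851, 2009.
\end{thebibliography}

\appendix
\section{Proofs and Auxiliary Results}

We first record some elementary facts. For $F\in\cD$, the function $Q$ is continuous and strictly increasing on $[0,1)$. Log-concavity of $F$ is equivalent to convexity of $s\mapsto Q(e^s)$. The overflows $Y_i=(D_i-q_i)^+$ and their sums have no atoms in $(0,\infty)$, and their supports are intervals containing $0$. Hence $G>0$ for $k>0$, and $L$ increases continuously and strictly from $0$ to $\infty$ with $k$.

For $\bu\in[0,\alpha]^n$, the excess waste of the plan $(\bu,k)$ over the traditional plan is
\begin{equation}\label{eq:excess}
e(\bF;\bu,k)=L-\omega\sum_iI_i,\qquad I_i=\int_{Q_i(u_i)}^{Q_i(\alpha)}F_i(t)\,dt .
\end{equation}
For each $\bu$ and each $\gamma>0$, there is therefore exactly one $k$ with $e(\bF;\bu,k)=\gamma$, and it is positive.

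\subsection{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
Up to linear terms, $\Pi$ equals
\[
(c+\delta)\sum_i\min\{D_i,q_i\}+(p-c-\delta)\min\Big\{\sum_iD_i,\ k+\sum_i\min\{D_i,q_i\}\Big\}.
\]
So $\EE[\Pi]$ is concave, and it tends to $-\infty$ as $x\to\infty$. It is continuously differentiable on the feasible set, with
\[
\partial_{q_i}\EE[\Pi]=p\big(\alpha-F_i(q_i)-\theta\,\PP(D_i>q_i,\,O\le k)\big),\qquad \partial_k\EE[\Pi]=p\theta(\beta-G).
\]
An optimum therefore exists, and every optimum has $F_i(q_i)\le\alpha$. On this region $\sum_i\EE[\min\{D_i,q_i\}]$ is strictly concave, so the optimal $\bq$ is unique. The optimal $k$ is then unique because $G$ is strictly increasing in $k$ until it reaches one.

At the traditional plan, $M_i=0$ and $G=\alpha^n$. That plan is thus optimal if $\alpha^n\ge\beta$. Suppose that $\alpha^n<\beta$. The conditions \eqref{eq:kkt} are sufficient by concavity. For necessity, an optimum with $k=0$ must be the traditional plan, and this forces $\kappa=0$. An optimum with $k>0$ satisfies the conditions on $G$. Its derivative in $q_i$ is nonpositive and vanishes if $u_i>0$. If $u_i=0$, that derivative is $p(\alpha-\theta G)\ge p(\alpha-\theta\beta)\ge0$, so it vanishes too.
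\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:always}]
Take the optimal plan, which has $k>0$, and fix $i$. Let $C=(k-\sum_{j\ne i}Y_j)^+$ and $g(v)=\int_{q_i}^{Q_i(v)}F_i(t)\,dt$ for $v\ge u_i$. The function $g$ is convex, since $vQ_i'(v)$ is nondecreasing, and $g(u_i)=0$. Conditioning on $C$ gives
\[
u_i+M_i=\EE[F_i(q_i+C)],\qquad L=\EE\Big[\int_{q_i}^{q_i+C}F_i(t)\,dt\Big]\ge\EE\big[g(F_i(q_i+C))\big].
\]
By \eqref{eq:kkt}, convexity and Jensen's inequality, $I_i=g(u_i+\theta M_i)\le\theta g(u_i+M_i)\le\theta L$. Hence $\Delta(\bF)\ge(1-n\omega\theta)L>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}}

The theorem is trivial if $\alpha^n\ge\beta$, so we assume $\alpha^n<\beta$. Call a plan $(\bu,k)$ \emph{undersized} if
\[
u_i+\theta M_i\le\alpha\quad\forall i\in[n],\qquad G\le\beta ,
\]
that is, if all marginal profits are nonnegative. Instead of following the optimal plan as the distribution changes, we hold the excess waste fixed and show that the plan remains undersized. We restore optimality only at the end.

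The first lemma builds on known closure properties of log-concave distribution functions and of the reversed hazard rate order \citep{shaked2007}. We prove what we need because overflows have an atom at zero.

\begin{lemma}\label{lem:shape}
Let $V=Y_1+\dots+Y_l$ be a sum of independent overflows of distributions in $\cD$, with $V=0$ if $l=0$. Put
\[
H(t)=\PP(V\le t),\qquad H_i(t)=\PP(Y_i>0,\ V\le t),\qquad \Lambda(t)=\EE[(t-V)^+].
\]
For each $\Psi\in\{H,H_1,\dots,H_l\}$ and $t_*>0$, there is a $\lambda\ge0$ such that $\Psi-\lambda\Lambda$ is nondecreasing on $(-\infty,t_*]$ and nonincreasing on $[t_*,\infty)$.
\end{lemma}

\begin{proof}
Each $\Psi$ vanishes on $(-\infty,0)$ and is continuous and nonnegative on $[0,\infty)$. Also $\Lambda'=H>0$ on $(0,\infty)$. It suffices to show that $\Psi$ is locally absolutely continuous on $(0,\infty)$ and that $\Psi'/H$ has a nonincreasing version there.

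Write $V=Y+V_0$ with $Y=Y_i$. Let $K$ and $K_0$ be the distribution functions of $Y$ and $V_0$. The function $K$ is log-concave. Assume for now that $K_0$ is too. For $b\ge0$, let $H^b$ be the distribution function of $\max\{Y,b\}+V_0$. We claim that
\begin{equation}\label{eq:rh}
H^b/H\ \text{ is nondecreasing on }(0,\infty).
\end{equation}
Fix $0<t<t'$, and define the antisymmetric function
\[
d(y,z)=K_0(t-y)K_0(t'-z)-K_0(t-z)K_0(t'-y).
\]
On $\{y\le z\}$ it is nonincreasing in $y$. Indeed, it vanishes if $K_0(t'-z)=0$. Otherwise
\[
d(y,z)=K_0(t'-z)\,K_0(t'-y)\left[\frac{K_0(t-y)}{K_0(t'-y)}-\frac{K_0(t-z)}{K_0(t'-z)}\right],
\]
and each factor is nonnegative and nonincreasing in $y$. Let $Y^*$ be an independent copy of $Y$. Then
\[
H(t)H^b(t')-H^b(t)H(t')=\EE[d(Y,\max\{Y^*,b\})]\ge\EE[d(\max\{Y,b\},\max\{Y^*,b\})]=0,
\]
which proves \eqref{eq:rh}.

For $s>0$, the ratio $K(\cdot-s)/K(\cdot)$ on $(0,\infty)$ is a distribution function, by log-concavity. Hence $Y+s$ has the law of $\max\{Y,\Theta\}$ for an independent $\Theta>0$. Averaging \eqref{eq:rh} over $b=\Theta$ shows that $H(t-s)/H(t)$ is nondecreasing in $t$. So $H$ is log-concave. By induction from $l=0$, the assumption on $K_0$ always holds. This settles the case $\Psi=H$.

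Next, let $r$ be the right derivative of $\log K$ on $(0,\infty)$. It is nonnegative, nonincreasing and right-continuous, and it tends to zero. For $y>0$ we thus have $\{r>y\}=(0,b_y)$ for some finite $b_y\ge0$. Since $H_i(t)=\EE\big[\int_0^{(t-V_0)^+}K(s)r(s)\,ds\big]$, the function $H_i$ is absolutely continuous. For almost every $t>0$,
\[
H_i'(t)=\int_0^\infty\EE\big[K(t-V_0)\,\mathbf 1\{0<t-V_0<b_y\}\big]\,dy=\int_0^\infty\big(H(t)-H^{b_y}(t)\big)\,dy .
\]
By \eqref{eq:rh}, the right side divided by $H(t)$ is nonincreasing.
\end{proof}

The next two lemmas treat the two sides of the quantile level $\alpha$. Accents on $G$, $M_i$, $O$ and other quantities indicate the distribution and plan to which they refer.

\begin{lemma}\label{lem:left}
Let $\bF,\tilde\bF\in\cD^n$, where each $\tilde Q_i-Q_i$ is nonincreasing on $[0,\alpha]$ and constant on $[\alpha,1)$. Let $\bu\le\tilde\bu$ lie in $[0,\alpha]^n$, and suppose that $e(\tilde\bF;\tilde\bu,\tilde k)=e(\bF;\bu,k)>0$. Then $\tilde G\le G$ and $\tilde M_i\le M_i$ for all $i$.
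\end{lemma}

\begin{proof}
Define
\[
Z=\sum_i\big[Q_i(\max\{U_i,u_i\})-Q_i(\alpha)\big],\qquad z=k+\sum_i\big[Q_i(u_i)-Q_i(\alpha)\big],
\]
and let $Z^0$ be the same sum as $Z$ with every $u_i$ replaced by $\alpha$. Then $k-O=z-Z$ and $\sum_iI_i=\EE[Z^0-Z]$. Therefore
\[
e(\bF;\bu,k)=\EE[\max\{z,Z\}]+(\omega-1)\EE[Z]-\omega\EE[Z^0].
\]
The hypotheses give $\tilde Z\ge Z$ and $\tilde Z^0=Z^0$. As $\omega\ge1$, equality of the excess wastes implies
\[
\EE[\max\{\tilde z,Z\}]\le\EE[\max\{\tilde z,\tilde Z\}]\le\EE[\max\{z,Z\}].
\]
Since $\PP(Z\le z)=G>0$, this forces $\tilde z\le z$. Hence $\{\tilde O\le\tilde k\}\subseteq\{O\le k\}$. Together with $\{U_i>\tilde u_i\}\subseteq\{U_i>u_i\}$, this gives both claims.
\end{proof}

\begin{lemma}\label{lem:right}
Let $\bF,\hat\bF\in\cD^n$, where each $\hat Q_i-Q_i$ is zero on $[0,\alpha]$ and nondecreasing on $[\alpha,1)$. Let $\bu\in[0,\alpha]^n$, and suppose that $e(\hat\bF;\bu,\hat k)=e(\bF;\bu,k)>0$. Then $\hat G\le G$ and $\hat M_i\le M_i$ for all $i$.
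\end{lemma}

\begin{proof}
We may change one style at a time, adjusting the reserve to keep the excess waste fixed. So assume that only style $j$ changes, and put $\xi=\hat Q_j-Q_j$. The terms $I_i$ do not change, so $\hat L=L$. Since $\hat O\ge O$, it follows that $\hat k\ge k$.

Apply Lemma~\ref{lem:shape} to $V=\sum_{i\ne j}Y_i$. Define
\[
t(v)=k-(Q_j(v)-Q_j(u_j))^+,\qquad \hat t(v)=t(v)+\hat k-k-\xi(v),
\]
and let $T=t(U_j)$ and $\hat T=\hat t(U_j)$. Then
\[
L=\EE[\Lambda(T)],\qquad G=\EE[H(T)],\qquad M_i=\EE[H_i(T)]\quad(i\ne j),
\]
and the same formulas with $\hat T$ give $\hat L$, $\hat G$ and $\hat M_i$. Let $\Psi$ be $H$ or one of these $H_i$. We show that $\EE[\Psi(\hat T)]\le\EE[\Psi(T)]$.

Put $v_*=\sup\{v\in[0,1):\xi(v)\le\hat k-k\}$. The function $t$ is nonincreasing, and we have $\hat t\ge t$ below $v_*$ and $\hat t\le t$ above $v_*$. Suppose first that $v_*=1$ or $t(v_*)\le0$. Then $\Lambda(\hat T)\ge\Lambda(T)$. The means are equal, so $\hat T^+=T^+$ almost surely. Neither $T$ nor $\hat T$ has an atom at zero, so $\Psi(\hat T)=\Psi(T)$ almost surely.

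Otherwise, let $t_*=t(v_*)>0$. Then $\hat t\ge t\ge t_*$ below $v_*$, and $\hat t\le t\le t_*$ above $v_*$. With $\lambda$ from Lemma~\ref{lem:shape}, both cases give
\[
\Psi(\hat T)-\lambda\Lambda(\hat T)\le\Psi(T)-\lambda\Lambda(T).
\]
Taking expectations and using $\hat L=L$ proves the claim.

Finally, for the style that changes, $\hat M_j=\hat G-u_jH(\hat k)\le G-u_jH(k)=M_j$.
\end{proof}

\begin{lemma}\label{lem:fixed}
If $(\bu,k)$ is undersized for $\bF\in\cD^n$, then $e(\bF;\bu,k)\le\overline\Delta(\bF)$.
\end{lemma}

\begin{proof}
We may assume that $\gamma=e(\bF;\bu,k)>0$. For $\bv$ in the box $\prod_i[u_i,\alpha]$, let $k(\bv)$ solve $e(\bF;\bv,k(\bv))=\gamma$. By Lemma~\ref{lem:left} with $\tilde\bF=\bF$, the quantities $G(\bv,k(\bv))$ and $M_i(\bv,k(\bv))$ are nonincreasing in $\bv$. The map
\[
\bv\mapsto\big(\alpha-\theta M_i(\bv,k(\bv))\big)_{i\in[n]}
\]
is therefore nondecreasing. It sends the box into itself because $(\bu,k)$ is undersized. A nondecreasing self-map of a complete lattice has a fixed point \citep{tarski1955}. Call it $\bv^*$. The plan $(\bv^*,k(\bv^*))$ has $G\le\beta$, so it satisfies \eqref{eq:kkt} with $\kappa=k(\bv^*)$. Thus $\Delta_\kappa(\bF)=\gamma$.
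\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Define an intermediate vector $\tilde\bF$ by
\[
\tilde Q_i=\hat Q_i\ \text{ on }[0,\alpha],\qquad \tilde Q_i=Q_i+\hat Q_i(\alpha)-Q_i(\alpha)\ \text{ on }[\alpha,1).
\]
The function $s\mapsto\tilde Q_i(e^s)$ is convex on each side of $\log\alpha$. It is convex across that point because $\hat Q_i'(\alpha-)\le Q_i'(\alpha-)\le Q_i'(\alpha+)$. Hence $\tilde\bF\in\cD^n$.

Take any $\kappa$ with $\gamma=\Delta_\kappa(\bF)>0$, and let $(\bu,k)$ be the optimal plan. It is undersized by Proposition~\ref{prop:opt}. Choose $\tilde k$ and $\hat k$ so that
\[
e(\tilde\bF;\bu,\tilde k)=e(\hat\bF;\bu,\hat k)=\gamma .
\]
By Lemma~\ref{lem:left}, $(\bu,\tilde k)$ is undersized for $\tilde\bF$. By Lemma~\ref{lem:right}, $(\bu,\hat k)$ is undersized for $\hat\bF$. Lemma~\ref{lem:fixed} gives $\gamma\le\overline\Delta(\hat\bF)$, which proves the first claim.

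Now let $\delta=0$ and $\kappa=\infty$. Then $\alpha=\theta\beta$, so for every distribution the plan with $\bu=\boldsymbol 0$ and $G=\beta$ satisfies \eqref{eq:kkt}. The plan $(\boldsymbol 0,\hat k)$ constructed above has $\hat G\le\beta$. Its reserve is therefore at most the optimal reserve for $\hat\bF$, and $\gamma\le\Delta(\hat\bF)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

In the next two lemmas, all demands are unit exponentials. Consider a symmetric plan with first-stage quantity $q\ge0$ and reserve $k>0$. Put $\rho=e^{-q}$, $u=1-\rho$ and $\nu=n\omega$, and define
\[
\pi_j=\PP(N_k-B_{n-1}=j),\qquad A=\sum_{j\ge1}\pi_j,\qquad P=\pi_0 .
\]
A prime now denotes differentiation in $k$ with $q$ fixed. Conditioning on whether one given style overflows, and differentiating the Poisson probabilities, we obtain
\[
G=A+uP,\qquad M_i=\rho A,\qquad L'=G,\qquad A'=P,\qquad P'=\pi_{-1}-P .
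\]

We need one standard fact. If $(a_j)$ is the probability mass function of the sum of a Poisson variable and an independent binomial variable, then
\begin{equation}\label{eq:ulc}
j\,a_j/a_{j-1}\ \text{ is nonincreasing in }j\ge1 .
\end{equation}
For a sum of $l$ independent Bernoulli variables, Newton's inequalities state that $a_j/\binom lj$ is log-concave \citep{hardy1952}. Hence $j!\,a_j$ is log-concave, and \eqref{eq:ulc} follows by passing to the Poisson limit. We use it only when all $a_j$, $j\ge0$, are positive.

\begin{lemma}\label{lem:key}
Let $h(a)=-\log(1-a)-\rho a$, $T=AG/P$ and $\sigma=\nu u+\rho A$. Then
\[
L\le\nu\,h\Big(\frac{T}{T+\sigma}\Big).
\]
\end{lemma}

\begin{proof}
Put $\mu=A/P$. We first show that
\begin{equation}\label{eq:mills}
\mu'\ge(1+\mu)/n\ge(1+\mu)/\nu .
\end{equation}
Let $n\ge2$. Applying \eqref{eq:ulc} to $N_k+(n-1-B_{n-1})$ gives, for $j\ge1$,
\[
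n\,\frac{\pi_j}{\pi_{j-1}}\le(j+n-1)\frac{\pi_j}{\pi_{j-1}}\le(n-1)\frac{\pi_0}{\pi_{-1}} .
\]
Clearing denominators and summing over $j$ yields $\pi_{-1}A\le(1-1/n)P(A+P)$. This also holds for $n=1$, where $\pi_{-1}=0$. Since $\mu'=1+\mu-\pi_{-1}A/P^2$, we obtain \eqref{eq:mills}.

We have $T=A(\mu+u)$, so $T'=G+A\mu'$. Also $\sigma'=\rho P$ and $A/G=\mu/(\mu+u)$. The ratio $\zeta=T/\sigma$ thus satisfies
\[
\sigma\zeta'=G+A\mu'-\frac{\rho AG}{\sigma}=\frac{\nu uG}{\sigma}+A\mu'
\ \ge\ \frac G\nu\left[\frac{\nu^2u}{\sigma}+\frac{\mu(1+\mu)}{\mu+u}\right].
\]
The derivative of $h(\zeta/(1+\zeta))$ with respect to $\zeta$ is $(\zeta+u)/(1+\zeta)^2$. Therefore
\begin{equation}\label{eq:deriv}
\nu\,\frac{d}{dk}\,h\Big(\frac T{T+\sigma}\Big)\ \ge\ \frac{G}{(T+\sigma)^2}\,(u\sigma+T)\left[\frac{\nu^2u}{\sigma}+\frac{\mu(1+\mu)}{\mu+u}\right].
\end{equation}
Note that $A(1+\mu)=\mu(A+P)\le\mu$. By the Cauchy--Schwarz inequality and this bound,
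\[
(u\sigma+T)\left[\frac{\nu^2u}{\sigma}+\frac{\mu(1+\mu)}{\mu+u}\right]
\ge\Big(\nu u+\sqrt{A\mu(1+\mu)}\Big)^2\ge\big(\nu u+A(1+\mu)\big)^2=(T+\sigma)^2 .
\]
So the left side of \eqref{eq:deriv} is at least $G=L'$. Integrate from $\varepsilon$ to $k$, use $h\ge0$, and let $\varepsilon\downarrow0$. Since $L$ vanishes at zero, the claim follows.
\end{proof}

\begin{lemma}\label{lem:persist}
If $\Delta_{\kappa_0}(E_1)>0$, then $\Delta_\kappa(E_1)$ is nondecreasing for $\kappa\ge\kappa_0$. In particular, $\overline\Delta(E_1)=\Delta(E_1)^+$.
\end{lemma}

\begin{proof}
We may assume that $\alpha^n<\beta$. Optimal plans are symmetric by uniqueness. Let $k^*$ be the unconstrained optimal reserve. The optimal plan is constant for $\kappa\ge k^*$. For $0<\kappa\le k^*$ it has $k=\kappa$, and $q$ solves
\begin{equation}\label{eq:foc}
u+\theta\rho A=\alpha .
\end{equation}

For $n\ge2$, let $\chi_j=\PP(N_k-B_{n-2}=j)$. Then $\partial_qA=(n-1)\rho\chi_1$. For $n=1$, all terms with the factor $n-1$ are read as zero. Put $a=\theta A$ and
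\[
\eta=1-a+\theta(n-1)\rho\chi_1>0 .
\]
The left side of \eqref{eq:foc} has partial derivatives $\rho\eta$ in $q$ and $\theta\rho P$ in $k$. By the implicit function theorem, $q$ is continuously differentiable in $\kappa\in(0,k^*]$, with $dq/d\kappa=-\theta P/\eta$. The excess waste \eqref{eq:excess} has partial derivatives $\nu u+n\rho A$ in $q$ and $G$ in $k$. Hence
\begin{equation}\label{eq:slope}
\eta\,\frac{d\Delta_\kappa}{d\kappa}=G(1-a)-\theta P\sigma+\theta(n-1)\rho\,(\chi_1G-AP).
\end{equation}

The last term is nonnegative. Indeed, for $n\ge2$ the sequence $(\chi_j)$ is log-concave by \eqref{eq:ulc}, and $\pi_j=u\chi_j+\rho\chi_{j+1}$. So $\chi_0\pi_{j+1}\le\chi_1\pi_j$ for $j\ge0$. Summing gives $\chi_0A\le\chi_1(A+P)$, and therefore
\[
AP=u\chi_0A+\rho\chi_1A\le\chi_1(A+uP)=\chi_1G .
\]

Now suppose that $\Delta_\kappa>0$. Equation \eqref{eq:foc} says that $1-\alpha=\rho(1-a)$, so
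\[
I_i=\log\frac{\rho}{1-\alpha}-(\alpha-u)=h(a).
\]
By Lemma~\ref{lem:key}, $\nu h(a)<L\le\nu h\big(T/(T+\sigma)\big)$. Since $h$ is increasing, we get $a\sigma\le T(1-a)$. Multiplying by $P/A$ gives $\theta P\sigma\le G(1-a)$. So \eqref{eq:slope} is nonnegative wherever $\Delta_\kappa>0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $b=b(F)$, so that $F\preceq E_b$. Multiplying all demands and the capacity by $b$ multiplies optimal plans and waste by $b$. Theorem~\ref{thm:compare} and Lemma~\ref{lem:persist} give
\[
\Delta(F)\le\overline\Delta(F)\le\overline\Delta(E_b)=b\,\Delta(E_1)^+=(R_n-1)^+\,W^0(E_b).
\]
Moreover, $W^0(F)=n\omega\int_0^\alpha(Q(\alpha)-Q(v))\,dv$, so $F\preceq E_b$ implies $W^0(E_b)\le W^0(F)$. Thus $W(F)\le\max\{1,R_n\}W^0(F)$. The two consequences follow because $E_1\in\cB$.
\end{proof}

\subsection{Remaining Proofs}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
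\emph{Part 1.} For large $n$ we have $\alpha^n<\beta$, so $G=\beta$. Under exponential demand, $O$ has mean $n\rho\ge n(1-\alpha)$ and variance $n\rho(2-\rho)\le n$. By Chebyshev's inequality, $|k-n\rho|/\sqrt n$ is bounded. Hence $L/n\to0$ and $k\to\infty$. It follows that $P\le\max_j\PP(N_k=j)\to0$ and $A=\beta-uP\to\beta$. By \eqref{eq:system},
\[
\rho\to\frac{1-\alpha}{1-\theta\beta}=\frac{c+c_m}{c+c_m+\delta}>1-\alpha .
\]
The claim follows from \eqref{eq:Rn}, since $J$ is strictly increasing.

\emph{Part 2.} For $0<\varepsilon<1$, let $Q(v)=\varepsilon\min\{v,\alpha\}+(v-\alpha)^+$. Its distribution function is concave on $[0,\infty)$, so it lies in $\cD$. We have $W^0=n\omega\varepsilon\alpha^2/2$. At the optimal plan, $O\ge\sum_i(U_i-\alpha)^+$. So $k\ge k_0$, where $k_0$ is the $\beta$-quantile of this sum. The number $k_0$ does not depend on $\varepsilon$, and it is positive because $\alpha^n<\beta$. When all $U_i\le\alpha$, we have $O\le n\varepsilon$. Hence $W\ge\alpha^n(k_0-n\varepsilon)$. Let $\varepsilon\downarrow0$.
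\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wtc}]
The expected sales of a symmetric plan with quantity $q$ and purchase $x=nq+k$ are
\[
s(q,x)=\EE\Big[\min\Big\{\sum_iD_i,\ x-\sum_i(q-D_i)^+\Big\}\Big].
\]
This function is nonincreasing in $q$ and nondecreasing in $x$. For $\lambda\ge1$ we have $s(\lambda q,\lambda x)\le\lambda s(q,x)$, because $D_i\ge0$ gives $(\lambda q-D_i)^+\ge\lambda(q-D_i)^+$.

Let $(q,x)$ be the optimal quick response plan, and put $x^0=nq^0$. Recall that $q\le q^0$. If $x\ge x^0$, then $S\ge S^0$, and the bound follows from Theorem~\ref{thm:test}. If $x<x^0$, put $\lambda=x^0/x$. Then $\lambda q\le\lambda x/n=q^0$, so
\[
\lambda S\ge s(\lambda q,x^0)\ge s(q^0,x^0)=S^0 .
\]
Thus $x/S\le x^0/S^0$. Since $W\le\omega(x-S)$ and $W^0=\omega(x^0-S^0)$, we obtain $\tau\le\tau^0$.

For sharpness, add a constant $t>0$ to each unit exponential demand. The distribution stays in $\cB$. Both wastes are unchanged, and both $S$ and $S^0$ increase by $nt$. Hence $\tau/\tau^0\to R_n$ as $t\to\infty$.
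\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:five}]
By Theorem~\ref{thm:test}, we must show that $R_n>1$ exactly when $n\le4$. Here $\alpha=7/12$, $\beta=0.7$ and $J(\alpha)=0.2921\ldots$. Since $\delta=0$, we have $\rho=1$, and the optimal reserve $k_n$ is the $0.7$-quantile of $\Gamma_n$. Thus $R_n=\ell_n(k_n)/J(\alpha)$, where
\[
\ell_n(k)=\frac1n\EE[(k-\Gamma_n)^+]=\frac1n\Big(k-n+e^{-k}\sum_{j<n}(n-j)\frac{k^j}{j!}\Big).
\]
Direct evaluation gives $k_1>1.2$, $k_2>2.4$, $k_3>3.6$ and $k_4>4.7$. At these points $\ell_n$ exceeds $0.50$, $0.39$, $0.35$ and $0.30$, respectively. So $R_n>1$ for $n\le4$.

Put $t=1.18$. Direct evaluation also gives $\PP(\Gamma_5\le5t)>0.7$ and $\ell_5(5t)<0.29$. Let $f_{n+1}$ be the density of $\Gamma_{n+1}$. Then
\[
\PP(\Gamma_{n+1}\le(n+1)t)-\PP(\Gamma_n\le nt)=f_{n+1}(nt)\Big(t\int_0^1(1+s/n)^ne^{-ts}\,ds-1\Big).
\]
By $n\log(1+s/n)\ge s-s^2/(2n)$ and Jensen's inequality,
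\[
t\int_0^1(1+s/n)^ne^{-ts}\,ds\ge t\exp\Big(\frac{1-t}2-\frac1{6n}\Big)>1\qquad(n\ge5).
\]
Hence $k_n\le nt$ for all $n\ge5$. Finally, $\Gamma_n/n$ is the average of the sample means over all five-element subsets of $n$ independent exponentials. By convexity, $\ell_n(nt)\le\ell_5(5t)$. Therefore $\ell_n(k_n)<0.29<J(\alpha)$ for all $n\ge5$.
\end{proof}

\end{document}
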